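\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{}{0pt}{}[.]
\newtheorem{theorem}{Theorem}
\newcommand{\tf}{t_{\mathrm f}}
\newcommand{\dd}{\mathrm d}
\newcommand{\gen}{\mathfrak L}
\newcommand{\ou}{\mathfrak N}
\newcommand{\F}[1]{\mathsf F^{(#1)}}
\newcommand{\V}[1]{\mathsf V^{(#1)}}
\newcommand{\tA}[1]{\mathsf A^{(#1)}}
\newcommand{\tB}[1]{\mathsf B^{(#1)}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nS}{\nabla^{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\sqrt{\varepsilon}}
\newcommand{\sym}{\operatorname{Sym}}

\begin{document}

\title{A direct derivation of the extremal equations for dissipation
in nanomechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A time-dependent potential can steer an inertial Brownian particle from
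one state to another. Muratore-Ginanneschi and Schwieger found the
extremal equations for the energy cost of such a transition, recast
them as kinetic hierarchies, and reduced them to optimal mass transport
by homogenization. We give a short proof for smooth fields with
controlled momentum tails. After the first variation, everything
follows from one transfer equation. The formal sums in the dual
hierarchy become two explicit averages. The hierarchies imply the
phase-space equations in turn if the value function is polynomial in
the momentum, or if the density is analytic in the momentum with a
zero-free characteristic function. The overdamped limit on the slow
manifold takes five test functions. It assumes that the rescaled fields
converge, and uses no expansion. We do not prove that extremals exist.
\end{abstract}

\maketitle

The heat released when a colloidal memory is erased can be measured
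\cite{Berut}, and it is natural to ask how small it can be made in a
given time. Without inertia the answer is given by optimal mass
transport \cite{AMM}. With inertia the question is harder, because the
state is a density on phase space while the control is a function of
position alone.

Muratore-Ginanneschi and Schwieger \cite{MS} added to the dissipation a
cost of control with weight $g$. They obtained a system of three
extremal equations and described its structure. It is equivalent to two
hierarchies, for the momentum cumulants and for their duals. It has a
slow manifold as $g\to0$. On that manifold its overdamped limit is the
Monge--Amp\`ere--Kantorovich system. In \cite{MS} the hierarchies come
from a second variational problem, in infinitely many tensor fields; a
direct derivation is announced but not given. The two limits come from
multiscale expansions. The closest other treatments also use such
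expansions: \cite{PMG} for general control Hamiltonians, and
\cite{SBM,SLBM} for related costs, where inertial corrections are
computed as well.

In this letter we replace these three calculations by a single
identity. Two observations make this possible. First, the dual tensors
are the conditional averages of the momentum derivatives of the value
function, so that one commutator gives their whole hierarchy. Second,
only three currents are singular in the overdamped scaling, and each is
expressed in regular terms by its own transfer equation. Thus there are
no correctors to construct and no cell problem to solve.

The tools are old. The identity is Maxwell's equation of transfer
\cite{Maxwell}. Its use for the diffusion limit of a kinetic density is
the method of moments \cite{PS,EM}, which we apply to the value
function as well. The first formula in \eqref{stein} is Barbour's
cumulant expansion \cite{Barbour}. The splitting into stable and
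unstable modes is standard for singular boundary value problems
\cite{TKJ}. Theorem~\ref{t1} is the variation indicated in \cite{MS},
written out. None of the cited results is assumed below.

Like \cite{MS}, we study extremals and give no proof that they exist or
minimize. Since the arguments of \cite{MS} are formal, we supply the
hypotheses that each statement needs. We also correct two formulas of
its arXiv text, to which our equation references point.

\section{Model}

We choose units in which the mass, the Stokes time and the inverse
temperature equal one. Write $x=(q,p)\in\mathbb R^{2d}$ and
$\nabla=\partial_q$. In a potential $U(q,t)$ the density obeys
\begin{equation}\label{FP}
(\partial_t-\gen^\dagger)\rho=0,\qquad
\gen=p\cdot\nabla-\nabla U\cdot\partial_p+\ou,\qquad
\ou=\partial_p^2-p\cdot\partial_p .
\end{equation}
It is prescribed at $t=0$ and $t=\tf$. The mean heat released is
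$\int\dd t\,\dd x\,\rho\,(|p|^2-d)$.

Let $V(x,t)$ be the value function, that is, the multiplier for
\eqref{FP}. Throughout, $(\rho,V,U)$ is \emph{regular}: the fields are
smooth, $\rho>0$, and, locally uniformly in $(q,t)$, every derivative
of $\rho$ decays exponentially in $p$ and every derivative of $V$ grows
at most polynomially in $p$ (order zero included). We put
\begin{gather*}
[f]=\int\dd p\,\rho f,\qquad \mu=[1],\qquad \av f=[f]/\mu,\qquad
v=\av p,\\
S=-\ln\mu,\qquad \nS=\nabla-(\nabla S),\qquad
D=\partial_t+v\cdot\nabla .
\end{gather*}
Thus $\mu\,\nS\cdot u=\nabla\cdot(\mu u)$. If $f$ satisfies the same
growth condition as $V$, integration by parts in $p$ gives the
\emph{transfer equation}
\begin{equation}\label{T}
\partial_t[f]+\nabla\cdot[p f]-[(\partial_t+\gen)f]
=\int\dd p\,f\,(\partial_t-\gen^\dagger)\rho .
\end{equation}
For tensor-valued $f$ it is read componentwise. When \eqref{FP} holds,
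the case $f=1$ is $\partial_t\mu+\nabla\cdot(\mu v)=0$, and therefore
\begin{equation}\label{T2}
\av{(\partial_t+\gen)f}=D\av f+\nS\cdot\av{(p-v)f}.
\end{equation}

\section{Optimal control}

Fix $g\ge0$ and $k\in\mathbb R$, and set $W=U-kS$. The energy cost of
\cite{MS} is
\[
\mathcal A=\int_0^{\tf}\dd t\int\dd x\,
\Bigl(\rho\,|p|^2+g\,\rho\,|\nabla W|^2
-V(\partial_t-\gen^\dagger)\rho\Bigr).
\]
Variations are smooth and compactly supported, with support in
$0<t<\tf$.

\begin{theorem}\label{t1}
A regular triple is stationary for $\mathcal A$ if and only if it
satisfies \eqref{FP} and
\begin{align}
R\equiv(\partial_t+\gen)V+|p|^2+gP&=0,
& P&\equiv|\nabla W|^2-2k\,\nS\cdot\nabla W,\label{DP}\\
\nS\cdot\bigl(\V1-2g\nabla W\bigr)&=0,
& \V1&\equiv\av{\partial_pV}.\label{C}
\end{align}
\end{theorem}

\begin{proof}
Since $\delta W=\delta U+k\,\delta\mu/\mu$,
\[
\delta\int\dd q\,\mu|\nabla W|^2
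=\int\dd q\,\bigl(P\,\delta\mu-2\mu\,\delta U\,\nS\cdot\nabla W\bigr).
\]
After integration by parts, the last term of $\mathcal A$ contributes
the integrand
$\delta\rho\,(\partial_t+\gen)V-\delta V(\partial_t-\gen^\dagger)\rho
-\rho\,\nabla\delta U\cdot\partial_pV$. Altogether
\[
\delta\mathcal A=\int\dd t\,\dd x\,
\bigl(R\,\delta\rho-\delta V(\partial_t-\gen^\dagger)\rho\bigr)
+\int\dd t\,\dd q\,\mu\,\delta U\,\nS\cdot\bigl(\V1-2g\nabla W\bigr),
\]
and the three variations are independent.
\end{proof}

These are Eqs.~(1), (5) and (6) of \cite{MS}, except that $\nabla^2W$
is printed there in place of $\nS\cdot\nabla W$ in $P$. The difference
matters only when $gk\neq0$.

\section{Kinetic hierarchies}

Define the cumulants $\F n$ and the dual tensors $\V n$ by
\[
K\equiv\ln[e^{z\cdot p}]
=-S+\sum_{n\ge1}\frac{\F n\cdot z^{\otimes n}}{n!},\qquad
\V n=\frac{\av{\partial_p^{\otimes n}V}}{n!},
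\]
with $z$ small and imaginary. In particular $\F1=v$. Two further
averages will occur:
\[
\tA n_j=\frac{\av{(p_j-v_j)\,\partial_p^{\otimes n}V}}{n!},\qquad
\tB n_j=\nabla_j\V n-\frac{\av{\nabla_j\partial_p^{\otimes n}V}}{n!}.
\]
A repeated index is summed, $\sym$ averages over permutations of the
free indices, and tensors of negative order are zero.

\begin{theorem}\label{t2}
For a regular triple, \eqref{FP} is equivalent to
$\partial_tS=\nS\cdot v$ together with, for all $n\ge1$,
\begin{equation}\label{H}
(D+n)\F n+\nS_j\F{n+1}_j
+\sum_{l=1}^{n-1}\binom nl\sym\F{n-l+1}_j\nabla_j\F l
=-\delta_{n1}\nabla U+2\delta_{n2}\mathsf 1 .
\end{equation}
Given \eqref{FP}, equation \eqref{DP} implies, for all $n\ge0$,
\begin{equation}\label{HD}
(D-n)\V n+\nS_j\tA n_j+\sym\bigl(\nabla\V{n-1}-\tB{n-1}\bigr)
=-\delta_{n2}\mathsf 1-2\delta_{n1}v
-\delta_{n0}\bigl(\F2_{jj}+|v|^2+gP\bigr).
\end{equation}
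Conversely, \eqref{FP} and \eqref{HD} imply \eqref{DP} if, at each
$(q,t)$, either
\begin{itemize}
\item[(a)] $V$ is a polynomial in $p$, of locally bounded degree, or
\item[(b)] $|\partial_p^\alpha\rho|\le C^{|\alpha|+1}\alpha!\,e^{-|p|/C}$
for some $C$ and all $\alpha$, and $\av{e^{i\xi\cdot p}}\ne0$ for all
real $\xi$.
\end{itemize}
\end{theorem}

\begin{proof}
For $f=e^{z\cdot p}$ the left side of \eqref{T} is $e^K$ times
\[
\partial_tK+\nabla\cdot\partial_zK+\nabla K\cdot\partial_zK
+z\cdot\partial_zK+z\cdot\nabla U-z\cdot z .
\]
The equation for $S$ and \eqref{H} say that the Taylor coefficients of
this expression vanish. By \eqref{T}, this means that all momentum
moments of $(\partial_t-\gen^\dagger)\rho$ vanish. That function decays
exponentially, so its Fourier transform is analytic, and its moments
all vanish exactly when it is zero.

Next, the commutator $\partial_p\gen-\gen\partial_p=\nabla-\partial_p$
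commutes with $\partial_p$. Hence
\[
\partial_p^{\otimes n}(\partial_t+\gen)V
=(\partial_t+\gen-n)\,\partial_p^{\otimes n}V
+n\sym\nabla\partial_p^{\otimes(n-1)}V .
\]
Average this, use \eqref{T2} and divide by $n!$. The result is the left
side of \eqref{HD}. The right side of \eqref{HD} is
$-\av{\partial_p^{\otimes n}(|p|^2+gP)}/n!$. So \eqref{HD} is the
statement
\begin{equation}\label{R}
\av{\partial_p^{\otimes n}R}=0 ,
\end{equation}
which follows from $R=0$.

Suppose now that \eqref{R} holds for all $n$. In case (a), $R$ is a
polynomial whose top-degree part vanishes by \eqref{R}, so $R=0$. In
case (b), the function $y\mapsto\int\dd p\,R(p)\rho(p-y)$ is real
analytic and all its derivatives vanish at $0$, so it is zero. Its
Fourier transform is the tempered distribution $\hat R$ times a smooth
function without zeros. Again $R=0$.
\end{proof}

The condition on zeros in (b) is natural. If
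$\av{e^{i\xi\cdot p}}=0$, all dual tensors of $\cos(\xi\cdot p)$
vanish, and they do not even determine $V$.

To reach the form printed in \cite{MS}, note that for $f$ polynomial in
$p$
\begin{equation}\label{stein}
\av{(p_j-v_j)f}=\sum_{l\ge2}
\frac{\F l_j\cdot\av{\partial_p^{\otimes(l-1)}f}}{(l-1)!},\qquad
\nabla_j\av f-\av{\nabla_jf}=\sum_{l\ge1}
\frac{(\nabla_j\F l)\cdot\av{\partial_p^{\otimes l}f}}{l!},
\end{equation}
where the dot contracts all remaining indices of $\F l$. Indeed, for
$f=e^{z\cdot p}$ these are the expansions of
$(\partial_{z_j}K-v_j)\av f$ and $\av f\nabla_j(K+S)$. Comparing powers
of $z$ proves them for monomials, and both sides are linear over
functions of $(q,t)$. With $f=\partial_p^{\otimes n}V/n!$ we get
\begin{equation}\label{series}
\tA n_j=\sum_{l\ge2}\binom{n+l-1}{l-1}\F l_j\cdot\V{n+l-1},\qquad
\tB n_j=\sum_{l\ge1}\binom{n+l}{l}(\nabla_j\F l)\cdot\V{n+l}.
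\end{equation}
Since $\binom{n+l-1}{l}=\frac nl\binom{n+l-1}{l-1}$, inserting
\eqref{series} into \eqref{HD} gives Eq.~(9) of \cite{MS} term by term.
Equation \eqref{H} is Eq.~(8) there, with the printed range
$2\le l\le n$ corrected to $1\le l\le n-1$.

If $V$ is not polynomial, the series of \cite{MS} are formal, while
\eqref{HD} remains exact. The relation between them is as follows. Cut
off a sum in \eqref{stein} after derivatives of order $N$. The error
vanishes on polynomials of degree at most $N$. By Taylor's formula it
is therefore at most
$C\sup_p(1+|p|)^{-M}|\partial_p^{\otimes(N+1)}f|$ for any $M\ge0$, with
$C$ independent of $f$.

\section{Limit of vanishing $g$}

Only the two equations with $n=1$ are needed here. Write
$((\nabla v)u)_i=(\nabla_iv_j)u_j$ and define $v_*$ by
\[
2v_*=\tB0-(\nabla v)\V1-\nS_j\tA1_j-\nabla\V0 .
\]
By \eqref{series} its expansion contains neither $v$ nor $\V1$:
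\begin{equation}\label{vstar}
2v_{*i}=\sum_{l\ge2}\Bigl((\nabla_i\F l)\cdot\V l
-l\,\nS_j\bigl(\F l_j\cdot\V l_i\bigr)\Bigr)-\nabla_i\V0 .
\end{equation}
Thus $v=v_*$ is Eq.~(10) of \cite{MS}. The \emph{slow manifold} is
given by $\V1=0$ and $v=v_*$.

\begin{theorem}\label{t3}
Let a regular triple solve \eqref{FP} and \eqref{DP}. If $\V1$ vanishes
identically, then $v=v_*$. If $g>0$ and $\V1=2g\nabla W$, put
$w=\V1/(2\sqrt g)$ and
\[
e_\pm=v-v_*\pm w,\qquad
r_\pm=-Dv_*-v-\nS\cdot\F2-k\nabla S\pm\bigl(w+(\nabla v)w\bigr).
\]
Then along every integral curve of $v$ defined on $[0,\tf]$,
\begin{equation}\label{layer}
|e_+(t)|\le e^{-t/\sqrt g}|e_+(0)|+\sqrt g\,\sup|r_+|,\qquad
|e_-(t)|\le e^{-(\tf-t)/\sqrt g}|e_-(\tf)|+\sqrt g\,\sup|r_-| .
\end{equation}
\end{theorem}

\begin{proof}
For $n=1$, equations \eqref{H} and \eqref{HD} read
\[
Dv+v+\nS\cdot\F2=-\nabla U,\qquad
D\V1-\V1-(\nabla v)\V1=-2(v-v_*).
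\]
The second gives the first claim. For the other claim substitute
$\V1=2\sqrt g\,w$ and $\nabla U=w/\sqrt g+k\nabla S$. This gives
$De_\pm=\mp e_\pm/\sqrt g+r_\pm$. Integrate $e_+$ forward from $0$ and
$e_-$ backward from $\tf$.
\end{proof}

For $d=1$, equation \eqref{C} says that $\mu(\V1-2g\nabla W)$ is
constant in $q$. Hence $\V1=2g\nabla W$ whenever that function is
integrable. For $d>1$ this equality is an extra hypothesis, because
\eqref{C} constrains only a divergence.

\section{Evolution between Gaussian states}

This is the example used in \cite{MS} to illustrate the slow manifold.
Let $\rho$ be Gaussian and let $V$ and $U$ be quadratic. Then $\F n$
and $\V n$ vanish for $n\ge3$, and have degree at most $2-n$ in $q$ for
$n\le2$. The equations with $n\ge3$ hold trivially. The others are
ordinary differential equations for the coefficients. They number
$2d(2d+3)$ once we drop the normalization of $\mu$ and the constant
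term of $V$.

Take $d=1$, as in the figures of \cite{MS}. Then \eqref{vstar} becomes
$v_*=\V2\F2\nabla S-\frac12\nabla\V0$. So $Dv_*$ is determined by the
equations with $n=0,2$. These contain no negative power of $g$, because
$\V1=2\sqrt g\,w$ and $gP=w^2-2k\sqrt g\,\nS w$. Consider a family of
Gaussian extremals for which the coefficients of $\nabla S$, $v$, $\F2$,
$\nabla\V0$, $w$ and $\V2$ stay bounded on $[0,\tf]$ as $g\to0$. Then
$v$, $e_\pm$ and $r_\pm$ are affine in $q$ with bounded coefficients,
and \eqref{layer} gives, locally uniformly in $q$,
\[
|v-v_*|+|\V1|/\sqrt g
=O\bigl(\sqrt g+e^{-t/\sqrt g}+e^{-(\tf-t)/\sqrt g}\bigr).
\]
Such extremals follow the slow manifold outside two layers of width of
order $\sqrt g$.

Gaussian solutions do not exist for all end states. In any dimension
the covariance obeys
$\dot{\mathsf C}=\mathsf M\mathsf C+\mathsf C\mathsf M^{\top}+2\Pi$,
where the drift matrix $\mathsf M$ has trace $-d$ and $\Pi$ projects on
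the momenta. This forces
$\det\mathsf C(\tf)\ge e^{-2d\tf}\det\mathsf C(0)$.

\section{Overdamped limit}

Let $d$ be arbitrary, $g=0$ and $\tf=1/\eps$. Subtract from $V$ the
mechanical energy and the equipartition term:
\[
\Phi=V-\tfrac12|p|^2-U-d\,(\tf-t).
\]
Since $\gen(\frac12|p|^2+U)=d-|p|^2$, equation \eqref{DP} becomes
$(\partial_t+\gen)\Phi=-\partial_tU$. This is the first law, with
$\Phi$ in the role of the remaining work. As in \cite{MS} we pass to
the slow variables $(\se\,q,\eps t)$, which we again call $(q,t)$, and
we renormalize $\rho$. Equations \eqref{FP} and \eqref{DP} now read
\begin{equation}\label{slow}
(\partial_t-\gen_\eps^\dagger)\rho=0,\qquad
(\partial_t+\gen_\eps)\Phi=-\partial_tU,\qquad
\gen_\eps=\frac{p\cdot\nabla-\nabla U\cdot\partial_p}{\se}
+\frac{\ou}{\eps}.
\end{equation}

\begin{theorem}\label{t4}
Let $(\rho,\Phi,U)$ be regular solutions of \eqref{slow} that converge
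to $(\rho_0,\Phi_0,U_0)$ as $\eps\to0$, with their derivatives up to
third order, locally uniformly on $\mathbb R^{2d}\times(0,1)$. Assume
that the momentum tail bounds on these derivatives are uniform in
$\eps$, and that $\mu_0=\int\dd p\,\rho_0>0$. Put $S_0=-\ln\mu_0$,
$\tilde U=U_0-S_0$ and $\theta=\Phi_0-\tilde U$. Then $\rho_0$ is
Maxwellian, $\Phi_0$ is independent of $p$, and
$\V1/\se\to\nabla\theta$. Suppose also that either
\begin{itemize}
\item[(a)] $\V1=o(\se)$, as is the case on the slow manifold, or
\item[(b)] \eqref{C} holds and
$\int\dd q\,\mu_0|\nabla\theta|<\infty$ for each $t$.
\end{itemize}
Then, after a function of time is added to $U_0$, the limit solves the
Monge--Amp\`ere--Kantorovich system
\begin{equation}\label{MAK}
\partial_t\tilde U-\tfrac12|\nabla\tilde U|^2=0,\qquad
\partial_tS_0-\nabla S_0\cdot\nabla\tilde U+\nabla^2\tilde U=0 .
\end{equation}
\end{theorem}

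\begin{proof}
Multiplying \eqref{slow} by $\eps$ and passing to the limit gives
$\ou^\dagger\rho_0=0$ and $\ou\Phi_0=0$. The Fourier transform of the
first equation is
$\xi\cdot\partial_\xi\hat\rho_0=-|\xi|^2\hat\rho_0$, so
$\rho_0=\mu_0\,(2\pi)^{-d/2}e^{-|p|^2/2}$. The second gives
$\int\dd p\,\rho_0|\partial_p\Phi_0|^2
=-\int\dd p\,\rho_0\Phi_0\ou\Phi_0=0$.

The transfer equation is now
$\partial_t[f]+\nabla\cdot[pf]/\se=[(\partial_t+\gen_\eps)f]$. Introduce
the currents
\[
j=[p]/\se,\qquad b=[\partial_p\Phi]/\se,\qquad J=[p\,\Phi]/\se .
\]
The choices $f=1$ and $f=\Phi$ give
\begin{equation}\label{bal}
\partial_t\mu+\nabla\cdot j=0,\qquad
\partial_t[\Phi]+\nabla\cdot J=-\mu\,\partial_tU .
\end{equation}
By \eqref{slow}, the operator $\se\,(\partial_t+\gen_\eps)$ sends $p$,
$\partial_p\Phi$ and $p\,\Phi$ respectively to
\[
-\nabla U-\frac p\se,\qquad
-\nabla\Phi+\frac{\partial_p\Phi}\se,\qquad
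-\Phi\nabla U+\frac{2\partial_p\Phi-p\,\Phi}\se-\se\,p\,\partial_tU .
\]
So the transfer equations of these three functions are exact formulas
for the currents:
\begin{align*}
j&=-\nabla\cdot[p\otimes p]-\mu\nabla U-\se\,\partial_t[p],\\
b&=\nabla\cdot[p\otimes\partial_p\Phi]+[\nabla\Phi]
+\se\,\partial_t[\partial_p\Phi],\\
J&=-\nabla\cdot[p\otimes p\,\Phi]-[\Phi]\nabla U+2b
-\se\,\bigl(\partial_t[p\,\Phi]+[p]\,\partial_tU\bigr).
\end{align*}
By dominated convergence the right sides, taken in this order, converge
together with their first derivatives. Because $\rho_0$ is Maxwellian
and $\partial_p\Phi_0=0$, the limits are
\[
j_0=-\mu_0\nabla\tilde U,\qquad b_0=\mu_0\nabla\Phi_0,\qquad
J_0=\Phi_0\,j_0+b_0 .
\]
In particular $\V1/\se=(j+b)/\mu\to\nabla\theta$. The limit of
\eqref{bal} is
\begin{equation}\label{lim}
\partial_t\mu_0+\nabla\cdot j_0=0,\qquad
\mu_0\,\partial_t(\Phi_0+U_0)+j_0\cdot\nabla\Phi_0+\nabla\cdot b_0=0 ,
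\end{equation}
where the first equation has been used to simplify the second. The
first is the equation for $S_0$ in \eqref{MAK}.

In case (a), $\nabla\theta=0$ at once. In case (b),
$\nabla\cdot(j+b)=0$, and hence $\nabla\cdot(\mu_0\nabla\theta)=0$.
Test this against $\chi(q/L)\arctan\theta$, where $\chi\ge0$ is a
smooth cutoff equal to one near the origin:
\[
\int\dd q\,\chi(q/L)\,\frac{\mu_0|\nabla\theta|^2}{1+\theta^2}
\le\frac{\pi\sup|\nabla\chi|}{2L}\int\dd q\,\mu_0|\nabla\theta| .
\]
Letting $L\to\infty$ gives $\nabla\theta=0$ again.

Thus $\theta=\theta(t)$ and $b_0=-j_0$, so that
$\nabla\cdot b_0=\partial_t\mu_0=-\mu_0\partial_tS_0$. The second
equation of \eqref{lim} becomes
$\partial_t(2\tilde U+\theta)=|\nabla\tilde U|^2$. Adding $\theta(t)/2$
to $U_0$ leaves the force unchanged and gives \eqref{MAK}.
\end{proof}

The proof uses positivity only for $\mu_0$. It also allows residuals in
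\eqref{slow} that tend to zero in the sense of the theorem, since these
only add vanishing terms to the five identities. Case (a) therefore
covers the asymptotic solution of \cite{MS}, truncated after order
$\eps$, whether or not it approximates an exact one. With
$V_0=\Phi_0+U_0$, equations \eqref{lim} are the two homogenized
equations of that paper. Case (b) shows that the extremal equation
\eqref{C} can replace the stronger condition $\V1=0$ imposed there.

Exact solutions meeting the hypotheses exist. For $c\in\mathbb R^d$,
the moving trap
\[
\rho\propto e^{-\frac12|q-ct|^2-\frac12|p-\se\,c|^2},\qquad
U=\tfrac12|q-ct|^2-c\cdot q,\qquad
\Phi=|c|^2t-c\cdot(q+\se\,p)
\]
solves \eqref{slow} with $\V1=0$ for every $\eps$.

\section{Conclusion}

Under the stated hypotheses, the structure of the extremal system of
\cite{MS} follows from the transfer equation \eqref{T}. The test
functions $e^{z\cdot p}$ and $\partial_p^{\otimes n}V$ give the two
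hierarchies. Their members with $n=1$ give the slow manifold. The five
functions $1$, $\Phi$, $p$, $\partial_p\Phi$ and $p\,\Phi$ give optimal
mass transport. Multiscale expansions remain useful for inertial
corrections \cite{SBM,SLBM}, but none of these results requires them.

\end{document}
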